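\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bP}{\mathbf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\bA}{\overline{\mathcal A}}
\newcommand{\eps}{\varepsilon}

\title{Stein Guidance beyond Metropolis--Hastings:\\
Geometric Correction with the Bellman Error in the Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein Guidance steers a diffusion with value queries and corrects the resulting paths by Metropolis--Hastings (MH). Zhu, Wang, Chen and Lu proved that its total variation error decays superpolynomially in the number $N$ of proposals, uniformly in guidance depth, with a prefactor that is small for accurate values. We show that the worst-case rate of this sampler is $\exp(-\Theta(\log^2N))$, and that no other way of choosing among its proposals does better. We then give a sampler that converges geometrically under the same assumptions and query budget, given a bound on the range of the values. Its error is at most $(C\delta)^N$ at every depth, where $C$ is universal and $\delta$ is a fixed moment norm of the accumulated Bellman error plus a pool term that vanishes with the step size. The geometric ratio itself therefore tends to zero as the values approach the Doob values and the grid is refined. The dependence on the Bellman error is optimal, up to the value of $C$, among rules that select a path from its weight and those of its competitors.
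\end{abstract}

\section{Introduction}

Reward-guided generation asks for a sample from the tilted law
\begin{equation}\label{eq:target}
\Pi_n=Z^{-1}\phi(X_n)\,\bP_n,\qquad Z=\E_{\bP_n}\phi(X_n),
\end{equation}
where $\bP_n$ is the path law of an $n$-step diffusion sampler and $\phi$ is a positive reward. Approximate value functions steer each step, and a correction stage removes the bias they leave. Following Zhu, Wang, Chen and Lu~\cite{ZWCL}, we call $n$ the \emph{guidance depth} and the number $N$ of paths spent on one output the \emph{statistical width}.

Their Stein Guidance draws $K$ centered Gaussian candidates at each step and keeps one with probability proportional to its value. It then runs $m=N-1$ independence MH updates on complete paths. For bounded smooth values, their main theorem gives
\begin{equation}\label{eq:old}
\|\nu^{\rm MH}_m-\Pi_n\|_{\TV}\le \frac{C_p}{m^p}
\min\Bigl\{1,\Bigl(\cA_{2p+2}^2+\frac{Th}{K-1}\Bigr)^{(p+1)/2}\Bigr\},
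\qquad m\ge p\ge1 .
\end{equation}
Here $h=T/n$ is the step size, $\cA_r$ is an $L^r$ norm of the accumulated Bellman error, and $C_p$ is free of $n$ and $K$.

This bound rewards accurate values, but it is not geometric. Under the same assumptions, independence MH with \emph{unguided} proposals is geometric, with ratio $1-Z/\sup\phi$~\cite{Liu,MT}. Running the unguided chain after the guided one even retains the prefactor in~\eqref{eq:old}. Its ratio, however, is close to one for selective rewards and takes no account of the values. We therefore ask:
\begin{center}
\emph{Can each additional proposal shrink the error by a factor as small as the guidance error?}
\end{center}

Two things stand in the way. First, Stein proposals visit certain paths too rarely, so that every correction leaves an error of at least $\exp(-C\log^2N)$ (Theorem~\ref{thm:obstruction}). Second, even with bounded weights, the ratio of independence MH is set by the largest possible weight, however rare that weight is (Theorem~\ref{thm:lower}(ii)).

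We remove the first obstacle by switching guidance off once the running likelihood ratio is large. The second calls for a different correction. \textbf{The selection probabilities of rejection sampling, averaged over the order of the proposals, remain valid when the envelope is lowered to the median weight, provided the weights are close to it on average.} The median ignores rare large weights. Together the two changes give
\[
\|\nu_N-\Pi_n\|_{\TV}\le\min\bigl\{3\rho^N,\ (C\delta)^N\bigr\},
\qquad \delta=\cA_{r}+O\Bigl(\sqrt{\tfrac{Th}{K-1}}\Bigr),
\]
where $C$ is universal, and neither $\rho<1$ nor the moment order $r$ depends on $n$, $K$ or $N$ (Theorem~\ref{thm:main}). This implies~\eqref{eq:old} for the new sampler with $m^{-p}$ replaced by $\rho^m$. We also sharpen~\eqref{eq:old} for the original sampler, to a rate that matches the obstruction (Theorem~\ref{thm:MH}).

The closest selection rule is Uniform Race~\cite{SPJ}, which has the output law of independence MH and serves as our fallback. Geometric accuracy is also available from SMC with an outer rejection loop~\cite{GCR}, whose guarantee uses a particle count at least linear in depth. Table~\ref{tab} compares the guarantees, and Appendix~\ref{app:related} gives further context.

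\begin{table}[t]
\centering\small
\caption{Proved guarantees for bounded values (details in Appendix~\ref{app:related}).}\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Width free of depth? & Geometric? & Ratio $\to0$ with $\delta$?\\
\midrule
SMC with outer rejection~\cite{GCR} & no & yes & no\\
Unguided MH or Uniform Race~\cite{Liu,SPJ} & yes & yes & no\\
Stein with outer MH~\cite{ZWCL} & yes & no & no\\
\textbf{Stopped Stein with median selection} & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{The Obstruction: Stein Proposals Miss Rare Paths}

A procedure that returns one of $N$ proposals can raise the probability of an event by a factor of at most $N$. Geometric correction thus requires that heavily undersampled events have exponentially small target mass. The Stein proposals of~\cite{ZWCL}, recalled in Section~\ref{sec:stop}, fail this requirement in a fixed scalar example.

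\begin{theorem}[Brownian coverage bound]\label{thm:obstruction}
Fix $a\in(0,1/2]$. Let $X_0=0$, $h=1/n$, $P_k(x,\cdot)=\mathcal N(x,h)$ and $H_k=H(k/n,\cdot)$, where
\[
H(t,x)=1+a\,(2t-1)_+\sin(tx),\qquad \phi(x)=H(1,x)=1+a\sin x .
\]
There is $C=C(a)$ such that, for all $N\ge2$, $K\ge2$ and $n\ge C\log^2N$, every procedure that returns one of $N$ Stein proposals has a path law $\nu$ with
\[
\|\nu-\Pi_n\|_{\TV}\ge\exp(-C\log^2N).
\]
\end{theorem}

The proof is in Appendix~\ref{app:obstruction}. The example satisfies the assumptions of~\eqref{eq:old}, and its local Bellman error is at most $ah(5+2|x|)$, with $a$ as small as we please. A geometric rate therefore requires a change in the proposal, even when the values are accurate.

\section{Stopped Stein Guidance with Median Correction}\label{sec:method}

We use the setting of~\cite{ZWCL}. The reference chain starts at a fixed $x_\star\in\R^{d_x}$. Its kernel $P_k(x,\cdot)$ is the law of $x+hb_k(x)+\sqrt h\,\sigma_k(x)\xi$ with $\xi\sim\mathcal N(0,I_d)$, and $T=nh$. The values $H_0,\dots,H_n$ are fixed positive functions with $H_n=\phi$. For $k\ge1$ they take values in $[c_0,C_0]$. Our sampler has one additional input, a number $\kappa\ge C_0/c_0$. We write $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$.

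\subsection{Bounded Weights via Stopped Guidance}\label{sec:stop}

At step $k$, draw independent $g_1,\dots,g_K\sim\mathcal N(0,I_d)$ with average $\bar g$, and form
\begin{equation}\label{eq:pool}
\xi_i=\sqrt{\tfrac K{K-1}}\,(g_i-\bar g),\qquad
Y_i=X_k+hb_k(X_k)+\sqrt h\,\sigma_k(X_k)\xi_i,\qquad
S_k=\frac1K\sum_{i}H_{k+1}(Y_i).
\end{equation}
The $\xi_i$ are standard Gaussian and sum to zero.

\begin{algo}[One stopped Stein proposal]\label{alg:prop}
Set $X_0=x_\star$ and $D_0=1$. For $k=0,\dots,n-1$:
\begin{enumerate}
\item Draw a fresh pool~\eqref{eq:pool}.
\item If $D_k\le4\kappa$, choose $J=i$ with probability $H_{k+1}(Y_i)/(KS_k)$ and set $D_{k+1}=D_kS_k/H_{k+1}(Y_J)$.
\item If $D_k>4\kappa$, choose $J$ uniformly and set $D_{k+1}=D_k$.
\item Set $X_{k+1}=Y_J$.
\end{enumerate}
Return the path $X_{0:n}$ and the weight $\phi(X_n)D_n$.
\end{algo}

Using the guided choice in step~2 regardless of $D_k$ gives the \emph{Stein proposal} of~\cite{ZWCL} and its weight. In both versions the weight $R$ satisfies $\E[Rf(X_{0:n})]=Z\,\Pi_n(f)$. Stopping adds the bound $R/Z\le4\kappa^3$ (Lemma~\ref{lem:proper}). The threshold is chosen so that accurate guidance rarely reaches it: for Doob values and a fine grid, $D_k$ stays near $Z/H_k(X_k)\le\kappa$.

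\subsection{Terminal Median Correction}

\subsubsection{Warm up: Rejection Sampling in Random Order}

Take $N$ independent proposals $X^1,\dots,X^N$ with weights $R_1,\dots,R_N$, and suppose first that $\Lambda$ bounds all weights. Accept proposal $i$ with probability $a_i=R_i/\Lambda$, give each proposal an independent uniform time in $[0,1]$, and return the earliest accepted one. Index $i$ is returned with probability
\begin{equation}\label{eq:omega}
\omega_i(\Lambda)=a_i\int_0^1\prod_{j\ne i}(1-ta_j)\,dt .
\end{equation}
This expression makes sense for every $\Lambda>0$. Differentiating $\prod_j(1-ta_j)$ gives the first identity below. For deterministic $\Lambda$, independence gives the second:
\begin{equation}\label{eq:identities}
\sum_i\omega_i(\Lambda)=1-\prod_j(1-a_j),\qquad
\E\sum_i\omega_i(\Lambda)f(X^i)=\Bigl[1-\Bigl(1-\frac Z\Lambda\Bigr)^N\Bigr]\Pi_n(f).
\end{equation}
The best choice would be $\Lambda=Z$, for which the error vanishes. But $Z$ is unknown, and since it is not an envelope, some $\omega_i(Z)$ may be negative.

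\subsubsection{Median Selection}

We estimate $Z$ by the median weight and use a simple test to rule out negative probabilities.

\begin{algo}[Median selection from $N\ge2$ weighted proposals]\label{alg:select}
Let $R_{\rm med}$ be the $\lceil N/2\rceil$-th largest weight.
\begin{enumerate}
\item If $\sum_j|1-R_j/R_{\rm med}|\le(N-1)/2$, set $\Lambda=R_{\rm med}$. Otherwise set $\Lambda=\max_jR_j$.
\item Return $X^i$ with probability $\omega_i(\Lambda)$.
\end{enumerate}
\end{algo}

Lemma~\ref{lem:valid} shows that the $\omega_i(\Lambda)$ always form a probability vector. The integrands have degree $N-1$, so Gauss--Legendre quadrature evaluates all of them exactly in $O(N^2)$ arithmetic operations. No further value queries are made. With $\Lambda=\max_jR_j$, the number $\omega_i$ is the probability that $i$ maximizes $R_i/U_i$ for independent uniforms $U_i$. This branch is the Uniform Race of~\cite{SPJ}.

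\section{Sampling Error and Statistical Width}\label{sec:theory}

Let $\nu_N$ be the path law returned by Algorithm~\ref{alg:select} from $N$ independent runs of Algorithm~\ref{alg:prop}. Our regularity conditions are those of~\cite{ZWCL}.

\begin{assumption}[Value and spatial bounds]\label{ass}
For $0\le k<n$, $H_{k+1}\in C^2(\R^{d_x})$, and for all $x$,
\[
0<c_0\le H_{k+1}(x)\le C_0,\qquad \|\nabla^2H_{k+1}(x)\|_{\rm op}\le L_2,\qquad \|\sigma_k(x)\|_{\rm op}\le\Sigma .
\]
\end{assumption}

\paragraph{Bellman error and pool noise.}
Put $G_k=P_kH_{k+1}$, and let $\Pi_n^H$ be the path law started at $x_\star$ with kernels $P_k(x,dy)H_{k+1}(y)/G_k(x)$. The accumulated Bellman error and its centered norms are
\[
B=\sum_{k<n}\log\frac{G_k(X_k)}{H_k(X_k)},\qquad
\cA_r=\inf_{a\in\R}\|B-a\|_{L^r(\Pi_n^H)},\qquad
\bA_r=\inf_{a\in\R}\bigl\||B-a|\wedge1\bigr\|_{L^r(\Pi_n^H)} .
\]
The bound~\eqref{eq:old} uses $\cA_r$. We need only the truncated norm $\bA_r\le\cA_r$. Define also
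\[
\gamma=\frac{L_2\Sigma^2}{c_0},\qquad
\eps=\gamma\sqrt{\frac{d\,Th}{K-1}},\qquad
\delta_r=\bA_r+r^{3/2}\eps,\qquad
\rho=1-\frac1{16\kappa^3}.
\]

\begin{theorem}[Geometric sampling error with a vanishing ratio]\label{thm:main}
Suppose Assumption~\ref{ass} holds and $\kappa\ge C_0/c_0$. For all $n\ge1$, $K\ge2$, $N\ge2$ and every real $r\ge\min\{N,40\kappa^3\}$,
\begin{equation}\label{eq:main}
\|\nu_N-\Pi_n\|_{\TV}\le
\min\Bigl\{3\rho^N,\ \bigl[2^{16}(\kappa^3e^{\gamma T})^{1/r}\,\delta_r\bigr]^N\Bigr\}.
\end{equation}
In particular, with the fixed order $r_\star=40\kappa^3+\gamma T$,
\begin{equation}\label{eq:main2}
\|\nu_N-\Pi_n\|_{\TV}\le
\Bigl[2^{18}\bigl(\underbrace{\bA_{r_\star}}_{\text{\normalfont Bellman error}}
+\underbrace{r_\star^{3/2}\eps}_{\text{\normalfont pool noise}}\bigr)\Bigr]^N
\qquad\text{for all }N\ge2 .
\end{equation}
The endpoint marginals obey the same bounds. One output takes at most $KnN$ value queries.
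\end{theorem}

The proof is in Appendix~\ref{app:mainproof}. The query count equals that of $m=N-1$ outer MH updates, and the dimension enters only through $\eps$. Interpolating between the two terms of~\eqref{eq:main} gives a direct comparison with~\eqref{eq:old}.

\begin{corollary}[Comparison at equal budget]\label{cor:compare}
Under the same conditions, for every real $p\ge1$ there is $C_p=C(p,\kappa,\gamma T)$ such that, for all integers $m\ge p$,
\[
\|\nu_{m+1}-\Pi_n\|_{\TV}\le C_p\,\rho^m\min\{1,\bA_{p+1}+\eps\}^{p+1}.
\]
\end{corollary}

Thus $m^{-p}$ becomes geometric, the moment order drops from $2p+2$ to $p+1$, and the power of the prefactor is kept.

\paragraph{The rate of the original sampler.}
Our weight estimates also improve~\eqref{eq:old} with no change to the algorithm. Recall that $\nu_m^{\rm MH}$ is the path law after $m$ independence MH updates with unstopped Stein proposals, started from one such proposal.

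\begin{theorem}[Sharp order for outer MH]\label{thm:MH}
Under Assumption~\ref{ass}, for every real $p\ge1$ there is $C_p=C(p,C_0/c_0,\gamma T)$ such that, for all $n\ge1$, $K\ge2$ and integers $m\ge p$,
\[
\|\nu_m^{\rm MH}-\Pi_n\|_{\TV}\le C_p\exp\Bigl(-\frac{\log^2m}{64(1+\gamma T)}\Bigr)\min\{1,\bA_{2p+2}+\eps\}^{p+1}.
\]
\end{theorem}

Appendix~\ref{app:MH} contains the proof. By Theorem~\ref{thm:obstruction}, the order $\log^2m$ in the exponent cannot be raised.

\paragraph{Optimality of the ratio.}
Call a selection rule \emph{weight-based} if the conditional law of the returned index depends on the proposals only through $R_1,\dots,R_N$. Independence MH, importance resampling, Uniform Race and Algorithm~\ref{alg:select} are all of this kind.

\begin{theorem}[Limits of weight-based correction]\label{thm:lower}
Let $n,K,N\ge2$ and $T=1$. There are scalar models satisfying Assumption~\ref{ass} with universal constants, in which the stopped, unstopped and unguided proposals have the same law of path and weight, such that the following hold.
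\begin{enumerate}
\item[(i)] For every $a\in(0,1/2]$ and every weight-based rule, some model has $\cA_r\le2a$ for all $r\ge1$ and endpoint TV error at least $(a/220)^N$.
\item[(ii)] For every $s\ge0$, some model has $\cA_r\le e^{-s^2/(2r)}$ for all $r\ge1$, while independence MH with $N$ proposals has endpoint TV error at least $c_s4^{-N}$. This model does not depend on $N$, and $c_s>0$ depends only on $s$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $\eps\to0$ as $n\to\infty$, part~(i) matches the Bellman term of~\eqref{eq:main2} up to a universal factor in the ratio. Part~(ii) shows that stopping alone does not suffice. In that example the ratio of MH stays at least $1/4$, whereas ours tends to zero as $s,n\to\infty$.

\paragraph{Correction cost and accuracy.}
To reach TV error $\eta$ at every depth, outer MH needs width $\exp(\Theta(\sqrt{\log(1/\eta)}))$ in the worst case. For the new sampler, width $\lceil16\kappa^3\log(3/\eta)\rceil$ always suffices. If $\theta=2^{18}\delta_{r_\star}<1$, so does $\max\{2,\lceil\log(1/\eta)/\log(1/\theta)\rceil\}$.

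\section{Conclusion}

With outer MH, accurate values improve a convergence that remains subgeometric in the worst case. Stopped guidance and median selection use the same queries to obtain geometric convergence, with a ratio proportional to the Bellman error plus pool noise. We leave open whether the pool term is necessary, and whether the input $\kappa$ can be dispensed with.

\begin{thebibliography}{99}\small
\bibitem{BDR} F.~Bertholom, R.~Douc and F.~Roueff. Theoretical comparison of independent-based samplers. arXiv:2612.35556, 2026.
\bibitem{BP} A.~Block and Y.~Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. \emph{COLT}, 2023.
\bibitem{DJKW} G.~Deligiannidis, P.~E.~Jacob, E.~M.~Khribch and G.~Wang. On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514.
\bibitem{GCR} N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~J.~Foster and A.~Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
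\bibitem{Hes} T.~Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics} 37, 1995.
\bibitem{KYR} A.~Kurennoy, R.~Yarullin and F.~Reid. Metropolis--Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.
\bibitem{Liu} J.~S.~Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. \emph{Statistics and Computing} 6, 1996.
\bibitem{Lyne} A.-M.~Lyne, M.~Girolami, Y.~Atchad\'e, H.~Strathmann and D.~Simpson. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. \emph{Statistical Science} 30, 2015.
\bibitem{MT} K.~L.~Mengersen and R.~L.~Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. \emph{Annals of Statistics} 24, 1996.
\bibitem{NP} \c S.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Annals of Applied Probability} 15, 2005.
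\bibitem{SPJ} S.~Shin, J.~Pang and K.-S.~Jun. Uniform Race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.
\bibitem{VN} R.~Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
\bibitem{Wang} G.~Wang. Exact convergence analysis of the independent Metropolis--Hastings algorithms. \emph{Bernoulli} 28, 2022.
\bibitem{ZWCL} Y.~Zhu, C.~Wang, M.~Chen and Y.~Lu. Stein guidance without gradients: Discretization uniform diffusion inference time scaling beyond particle SMC. arXiv:2611.28654, 2026.
\end{thebibliography}

\clearpage\appendix
\noindent\textbf{Reading the appendices.}
Appendix~\ref{app:related} places the results among earlier work. Appendix~\ref{app:weights} estimates the path weights, and Appendix~\ref{app:select} analyzes median selection and proves Theorem~\ref{thm:main}. Appendices~\ref{app:MH}, \ref{app:obstruction} and~\ref{app:lower} prove Theorems~\ref{thm:MH}, \ref{thm:obstruction} and~\ref{thm:lower}, respectively.

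\section{Related Work and Scope}\label{app:related}

The centered pools, their path weight, and its factorization into Bellman and pool terms are due to~\cite{ZWCL}. We use two estimates from that paper, restated as Lemmas~\ref{lem:pool} and~\ref{lem:coupling}. Falling back on the reference law in order to bound weights is the idea of defensive importance sampling~\cite{Hes}. We do so at a stopping time, which leaves an accurate proposal almost unchanged.

The uniform rate of independence MH is determined by the essential supremum of the weight~\cite{Liu,MT,Wang}, and its multiple-try variants also lose geometric ergodicity when that supremum is infinite~\cite{BDR}. Polynomial rates under moment conditions are proved in~\cite{DJKW}. Selection among $N$ independent proposals is studied in~\cite{BP}, whose coverage argument we use for Theorem~\ref{thm:obstruction}. Uniform Race~\cite{SPJ} adapts to the best rejection threshold, and MH is minimax when only a uniform weight bound is given~\cite{KYR}. Our gain is consistent with these results because it uses boundedness and concentration together.

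The second identity in~\eqref{eq:identities} contains a truncated geometric series for $1/Z$, a device familiar from estimators of reciprocal normalizers~\cite{Lyne}. To our knowledge, the median anchor and its error analysis are new. The proof of Theorem~\ref{thm:lower}(i) uses the polynomial structure of fixed-sample procedures, as in the theory of Bernoulli factories~\cite{NP}. A related approximation argument appears in~\cite{VN}, which finds the optimal budget $\Theta(\log(1/\eta))$ for $1$-Lipschitz tilts of a Gaussian, without intermediate values.

All our statements concern the finite-grid target, a fixed start and bounded values. Theorem~\ref{thm:obstruction} is a bound for the path law only. The constants are not optimized, the order $r_\star$ is large when $\kappa$ is, and we report no experiments. For poor values, $\rho$ is worse than the ratio of unguided MH. Unguided MH updates can be appended to our output, and each multiplies the error by at most $1-Z/\sup\phi$.

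\section{Complete-Path Weights with and without Stopping}\label{app:weights}

Assumption~\ref{ass} is in force in Appendices~\ref{app:weights}, \ref{app:mainproof} and~\ref{app:MH}. In this appendix, $D_k$, $R$ and $W=R/Z$ refer to the unstopped proposal, and $D_k^\circ$, $R^\circ$ and $W^\circ=R^\circ/Z$ to the stopped one. The history before pool $k$ is $\mathcal F_k$. We measure distance from one by
\[
\lambda(x)=|x-1|\wedge1 .
\]
Considering the cases $|x-1|\le1$ and $|x-1|>1$ separately shows that
\begin{equation}\label{eq:recenter}
\lambda(cx)\le\tfrac43\lambda(x)+|c-1|\qquad(x>0,\ 0<c\le\tfrac43).
\end{equation}

\subsection{Proper weighting and moments}

\begin{lemma}[Proper and bounded weights]\label{lem:proper}
For both proposals, the expectation of the weight times a bounded path function $f$ equals $Z\,\Pi_n(f)$. Moreover, $W^\circ\le4\kappa^3$.
\end{lemma}
\begin{proof}
In either mode, the running ratio is multiplied by $1/(K\pi_J)$, where $\pi_i$ is the probability of selecting $i$. Given the past and the pool, the mean of this factor times $g(X_{k+1})$ is $K^{-1}\sum_ig(Y_i)$. Averaging over the pool gives $P_kg(X_k)$, and $g$ may depend on the past path. By induction, weighting by the final ratio turns the path law into $\bP_n$. Multiplying by $\phi(X_n)$ proves the first claim.

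The stopped ratio changes only from a value at most $4\kappa$, and by a factor at most $\kappa$. Hence $D_n^\circ\le4\kappa^2$. Finally $\phi/Z\le\kappa$.
\end{proof}

\begin{lemma}[Log-normal moments]\label{lem:moments}
For $k\le n$ and real $u\ge1$,
\[
\E[D_n/D_k\mid\mathcal F_k]=1,\qquad \E[(D_n/D_k)^{1+u}\mid\mathcal F_k]\le e^{u^2\gamma T}.
\]
In particular, $\E W^{1+u}\le\kappa^{1+u}e^{u^2\gamma T}$.
\end{lemma}
\begin{proof}
The first identity follows from the preceding proof with $g=1$. Fix a step and write $H=H_{k+1}$. If $L_2=0$, then $H$ is constant and $D_{k+1}=D_k$. Otherwise, Taylor's inequality at $x-\nabla H(x)/L_2$ gives $\|\nabla H\|^2\le2L_2(H-c_0)$. Since $(H-c_0)/H^2\le1/(4c_0)$, we get $\|\nabla\log H\|^2\le L_2/(2c_0)$.

Given $\mathcal F_k$, we can therefore write $\log H(Y_i)=\psi(\xi_i)$, where $\psi$ has squared Lipschitz constant at most $\gamma h/2$. Gaussian concentration yields $\E e^{\pm2u(\psi-\E\psi)}\le e^{u^2\gamma h}$. Averaging over $J$ and then applying Jensen and Cauchy--Schwarz, all conditionally on $\mathcal F_k$, gives
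\[
\E\Bigl(\frac{D_{k+1}}{D_k}\Bigr)^{1+u}
=\frac1K\sum_j\E\Bigl(\frac{S_k}{H(Y_j)}\Bigr)^u
\le\frac1{K^2}\sum_{i,j}\E e^{u(\psi(\xi_i)-\psi(\xi_j))}\le e^{u^2\gamma h}.
\]
Iterate over the steps and use $W\le\kappa D_n$.
\end{proof}

\subsection{Concentration of the unstopped weight}

Let $V=\prod_{k<n}S_k/G_k(X_k)$ be the product of the normalized pool averages. Telescoping gives
\[
R=H_0(x_\star)e^BV,\qquad \frac{d\Pi_n^H}{d\bP_n}=\frac{\phi(X_n)}{H_0(x_\star)e^B}.
\]
With Lemma~\ref{lem:proper}, this shows that
\begin{equation}\label{eq:V}
\E[Vf(X_{0:n})]=\Pi_n^H(f).
\end{equation}
The next estimate combines two results in~\cite[Appendix~C]{ZWCL}, titled ``Product moments at one fixed order'' and ``Uniform scaling with Bellman error''.

\begin{lemma}[Pool noise~\cite{ZWCL}]\label{lem:pool}
For every real $r\ge2$,
\[
\|V-1\|_r^2\le\exp\Bigl\{\frac{\pi^2}4(r-1)(r+2)(d+r+2)\frac{\gamma^2Th}{K-1}\Bigr\}-1 .
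\]
\end{lemma}

\begin{lemma}[Concentration around a constant]\label{lem:conc}
For every real $r\ge2$ there is $\zeta>0$ such that $y:=\|\lambda(R/\zeta)\|_r\le8\delta_r$. If $y\le1/4$, then $\zeta\le4Z/3$.
\end{lemma}
\begin{proof}
We have $d+r+2\le d(r+3)$ and $(r-1)(r+2)(r+3)\le3r^3$. The exponent in Lemma~\ref{lem:pool} is thus at most $8r^3\eps^2$. It follows that
\[
\|\lambda(V)\|_r\le4r^{3/2}\eps .
\]
Indeed, if $8r^3\eps^2\le1$ we use $e^v-1\le2v$ on $[0,1]$, and otherwise the right side exceeds one.

The function of $a$ that defines $\bA_r$ is continuous, at most one, and tends to one as $|a|\to\infty$. Let $a$ be a minimizer. Put $\beta=|B-a|\wedge1$ and $\zeta=H_0(x_\star)e^a$, so that $R/\zeta=e^{B-a}V$. Then
\[
\lambda(R/\zeta)\le3\beta\,\mathbf 1_{\{V\ge1/2\}}+2\lambda(V).
\]
To check this, note that the right side is at least one if $|V-1|>1/2$ or $|B-a|\ge1$. In the remaining case, $|e^{B-a}V-1|\le\frac32(e-1)\beta+|V-1|$. By~\eqref{eq:V}, $\E[\beta^r\mathbf 1_{\{V\ge1/2\}}]\le2\E[V\beta^r]=2\bA_r^{\,r}$. Hence $y\le3\sqrt2\,\bA_r+8r^{3/2}\eps\le8\delta_r$.

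Finally, $R/\zeta\ge1-\lambda(R/\zeta)$, and taking expectations gives $Z/\zeta\ge1-y$.
\end{proof}

\subsection{Concentration of the stopped weight}

A run that crosses the threshold has a fixed chance of ending with a large weight. Since large weights are rare, so are crossings.

\begin{lemma}[Stopping preserves concentration]\label{lem:stopped}
Let $M=4\kappa^3$. For every real $r\ge2$,
\[
\Theta_r:=\Bigl(\E\Bigl[\frac{1+W^\circ}2\,\lambda(W^\circ)^r\Bigr]\Bigr)^{1/r}\le160\,(Me^{\gamma T})^{1/r}\delta_r .
\]
\end{lemma}
\begin{proof}
Take $\zeta$ and $y$ from Lemma~\ref{lem:conc}. It suffices to prove $\Theta_r\le20(Me^{\gamma T})^{1/r}y$. Since $\Theta_r\le1$, we may assume $y\le1/4$, and so $\zeta\le4Z/3$.

Drive both proposals by the same random inputs. They agree outside the event $E$ that $D_k>4\kappa$ for some $k<n$. Condition on the history at the first such $k$. By Lemma~\ref{lem:moments} with $u=1$ and the Paley--Zygmund inequality, $D_n\ge D_k/2$ with conditional probability at least $e^{-\gamma T}/4$. In that case $R\ge2\kappa c_0\ge2Z\ge3\zeta/2$, so $\lambda(R/\zeta)\ge1/2$. Markov's inequality now gives $\Pr(E)\le4e^{\gamma T}(2y)^r$. Therefore
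\[
y^\circ:=\|\lambda(R^\circ/\zeta)\|_r\le y+\Pr(E)^{1/r}\le5e^{\gamma T/r}y .
\]

Put $z=M^{1/r}y^\circ$. It remains to show $\Theta_r\le4z$, and we may assume $z\le1$. Because $0<R^\circ\le MZ$,
\[
|R^\circ-\zeta|\le\zeta\,\lambda(R^\circ/\zeta)+MZ\,\mathbf 1_{\{\lambda(R^\circ/\zeta)=1\}} .
\]
Taking expectations and using $\E R^\circ=Z$, we obtain $|1-\zeta/Z|\le\frac43y^\circ+z^r\le\frac73z$. By~\eqref{eq:recenter}, $\lambda(W^\circ)\le\frac43\lambda(R^\circ/\zeta)+\frac73z$. The function $(1+W^\circ)/2$ is a probability density bounded by $M$. Minkowski's inequality under this density gives $\Theta_r\le\frac43z+\frac73z\le4z$.
\end{proof}

\section{Sampling Error Bounds for Median Selection}\label{app:select}

\subsection{Generic setting and validity}

Let $(X^j,R_j)$, $1\le j\le N$, be independent with a common law $q$. Assume $R_j>0$, and put $Z=\E R_1$ and $W_j=R_j/Z$. The target is $\Pi(f)=\E[W_1f(X^1)]$, and $\nu$ is the output law of Algorithm~\ref{alg:select}. No diffusion structure is used until Appendix~\ref{app:mainproof}.

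\begin{lemma}[Valid probabilities]\label{lem:valid}
In both branches of Algorithm~\ref{alg:select}, the $\omega_i(\Lambda)$ are nonnegative and sum to one.
\end{lemma}
\begin{proof}
Since $\Lambda$ is one of the weights, some $a_j$ equals one, and the sum is one by~\eqref{eq:identities}. If $\Lambda$ is the maximum, all factors in~\eqref{eq:omega} are nonnegative.

Suppose the test passes. Fix $i$, and let $s_k$ be the $k$th elementary symmetric polynomial in the $N-1$ numbers $1-a_j$, $j\ne i$. The mean of their absolute values is at most $1/2$. Maclaurin's inequality, applied to these absolute values, gives $|s_k|\le\binom{N-1}k2^{-k}$. Write $1-ta_j=(1-t)+t(1-a_j)$, expand the product, and evaluate the beta integrals:
\[
\int_0^1\prod_{j\ne i}(1-ta_j)\,dt=\frac1N\sum_{k=0}^{N-1}\frac{s_k}{\binom{N-1}k}
\ge\frac1N\Bigl(1-\sum_{k=1}^{N-1}2^{-k}\Bigr)>0.\qedhere
\]
\end{proof}

A change of variables moves the anchor into the upper limit of the integral:
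\[
F_i(t):=\omega_i(Z/t)=W_i\int_0^t\prod_{j\ne i}(1-uW_j)\,du .
\]
The algorithm uses $F_i(\tau)$ with the random value $\tau=Z/\Lambda$. For deterministic $t>0$, \eqref{eq:identities} reads $\E\sum_iF_i(t)f(X^i)=[1-(1-t)^N]\Pi(f)$. Taking $f=\mathbf 1_A-\frac12$ yields
\begin{equation}\label{eq:compare}
2\|\nu-\Pi\|_{\TV}\le|1-t|^N+\E\sum_i|F_i(\tau)-F_i(t)| .
\end{equation}
We apply this with two choices of $t$. Below, $\mu=R_{\rm med}/Z$.

\subsection{A geometric bound for bounded weights}

\begin{theorem}[Bounded weights]\label{thm:bounded}
If $W_1\le M$ almost surely, then $\|\nu-\Pi\|_{\TV}\le3\bigl(1-\frac1{4M}\bigr)^N$ for every $N\ge2$.
\end{theorem}
\begin{proof}
Use~\eqref{eq:compare} with $t=1/M$. Let $\tau_0=1/\max_jW_j$, so that $1/M\le\tau_0\le\tau$. All integrands are nonnegative up to $\tau_0$, and hence
\[
\sum_i|F_i(\tau_0)-F_i(1/M)|=1-\sum_iF_i(1/M)=\prod_j(1-W_j/M).
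\]
This has mean $(1-1/M)^N$.

If the test fails, then $\tau=\tau_0$. Suppose it passes, and put $a_j=W_j/\mu$ and $s_0=\mu\tau_0\ge\mu/M$. The test gives $\sum_ja_j\le3N/2$. For $s\in[0,1]$, it also shows that the mean of $|1-sa_j|\le(1-s)+s|1-a_j|$ over $j\ne i$ is at most $1-s/2$. By the AM--GM inequality,
\[
\sum_i|F_i(\tau)-F_i(\tau_0)|\le\frac{3N}2\int_{s_0}^1(1-s/2)^{N-1}ds
\le3e^{-Ns_0/2}\le3\exp\Bigl(-\frac1{3M}\sum_jW_j\Bigr).
\]
The last step uses $\sum_jW_j\le3N\mu/2$. Convexity on $[0,M]$ gives $\E e^{-W_1/(3M)}\le1-(1-e^{-1/3})/M\le1-1/(4M)$. Altogether, $2\|\nu-\Pi\|_{\TV}\le2(1-1/M)^N+3(1-1/(4M))^N$.
\end{proof}

\subsection{A small ratio for concentrated weights}

\begin{theorem}[Concentrated weights]\label{thm:concentrated}
Suppose $W_1\le M$ almost surely. For $N\ge2$ and real $r\ge\min\{N,10M\}$,
\[
\|\nu-\Pi\|_{\TV}\le(128\,\Theta)^N,\qquad
\Theta=\Bigl(\E\Bigl[\frac{1+W_1}2\,\lambda(W_1)^r\Bigr]\Bigr)^{1/r}.
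\]
\end{theorem}
\begin{proof}
Note that $M\ge1$ and $r\ge2$. We may assume $16\Theta\le1$. Let $\widetilde\E$ and $\widetilde\Pr$ refer to independent proposals with law $\frac12(1+W)q$, and put $\lambda_j=\lambda(W_j)$. Then $\widetilde\E\lambda_j^r=\Theta^r$, and for every nonnegative random variable $\Psi$,
\begin{equation}\label{eq:tilt}
\E\Bigl[\Psi\prod_j(1+W_j)\Bigr]=2^N\,\widetilde\E\Psi .
\end{equation}
We use~\eqref{eq:compare} with $t=1$, which leaves $\Delta=\sum_i|F_i(\tau)-F_i(1)|$ to be bounded in mean. Call $j$ \emph{bad} if $\lambda_j>1/16$. Let $\mathcal G$ be the event that fewer than $N/(10M)$ indices are bad.

\emph{Many bad indices.} We always have $|F_i(1)|\le\prod_j(1+W_j)$. Lemma~\ref{lem:valid} then gives $\Delta\le(N+1)\prod_j(1+W_j)$. Put $k_0=\lceil N/(10M)\rceil$. The condition on $r$ ensures $rk_0\ge N$. A union bound and Markov's inequality give
\[
\widetilde\Pr(\mathcal G^c)\le\binom N{k_0}(16\Theta)^{rk_0}\le(32\Theta)^N .
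\]
By~\eqref{eq:tilt},
\begin{equation}\label{eq:badpart}
\E[\Delta\mathbf 1_{\mathcal G^c}]\le(N+1)(64\Theta)^N\le(128\Theta)^N .
\end{equation}

\emph{The test passes on $\mathcal G$.} Put $x=|\mu-1|$ and $k=\lceil N/2\rceil$. At least $k$ of the $W_j$ are at least $\mu$, and at least $k$ are at most $\mu$. Hence at least $k$ indices satisfy $|W_j-1|\ge x$. On $\mathcal G$ they cannot all be bad, so $x\le1/16$, and these indices satisfy $\lambda_j\ge x$. Using $|W_j-1|\le M$ for the bad indices,
\[
\sum_j\Bigl|1-\frac{W_j}\mu\Bigr|\le\frac{16}{15}\sum_j\bigl(x+|W_j-1|\bigr)
\le\frac{16}{15}\Bigl(\frac N{16}+\frac N{16}+\frac N{10}\Bigr)\le\frac N4\le\frac{N-1}2 .
\]
Thus $\tau=1/\mu$ and $|\tau-1|\le2x$.

\emph{The integrand is small on $\mathcal G$.} For $u$ between $1$ and $\tau$,
\[
|1-uW_j|\le2x+2|W_j-1|\le2(1+W_j)(x+\lambda_j).
\]
Also $|\tau-1|W_i\le2(1+W_i)(x+\lambda_i)$. Therefore
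\[
\Delta\le N2^N\prod_j(1+W_j)(x+\lambda_j)\le N4^N\prod_j(1+W_j)\prod_j\max\{x,\lambda_j\}.
\]
Let $I$ index the $k$ largest of the $\lambda_j$. For $j\in I$ we have $\max\{x,\lambda_j\}=\lambda_j$. For $j\notin I$ we have $\max\{x,\lambda_j\}\le\min_{i\in I}\lambda_i\le\prod_{i\in I}\lambda_i^{1/k}$. Consequently, on $\mathcal G$,
\[
\prod_j\max\{x,\lambda_j\}\le\sum_{|I'|=k}\ \prod_{i\in I'}\lambda_i^{N/k}.
\]
Since $N/k\le2\le r$, independence bounds the $\widetilde\E$-mean of each summand by $\Theta^N$. There are at most $2^N$ summands. By~\eqref{eq:tilt},
\[
\E[\Delta\mathbf 1_{\mathcal G}]\le N(16\Theta)^N\le(32\Theta)^N .
\]
Adding~\eqref{eq:badpart} and substituting into~\eqref{eq:compare} completes the proof.
\end{proof}

\subsection{From weight concentration to the main theorem}\label{app:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:proper}, stopped proposals fit the generic setting with $\Pi=\Pi_n$ and $M=4\kappa^3$. Theorem~\ref{thm:bounded} gives the bound $3\rho^N$. Theorem~\ref{thm:concentrated} and Lemma~\ref{lem:stopped} give the other bound in~\eqref{eq:main}, because $128\cdot160\cdot4^{1/r}\le2^{16}$ for $r\ge2$. For~\eqref{eq:main2}, observe that $3\log\kappa+\gamma T\le r_\star$, so $(\kappa^3e^{\gamma T})^{1/r_\star}\le e<4$.

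Passing to a marginal does not increase TV. A guided step makes $K$ queries. Unguided steps make none, apart from one evaluation of $\phi$ at the end.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Put $N=m+1$. If $\bA_{p+1}+\eps>1$, use the bound $3\rho^N$. Otherwise take $r=\max\{p+1,\min\{N,40\kappa^3\}\}$. Then $r\le N$, and $r$ is bounded in terms of $p$ and $\kappa$. The geometric mean of the two bounds in~\eqref{eq:main}, with exponents $1-r/N$ and $r/N$, is at most $C\rho^{N-r}\delta_r^r$ with $C=C(p,\kappa,\gamma T)$. Truncation at one gives $\bA_r^{\,r}\le\bA_{p+1}^{\,p+1}$, and $\eps^r\le\eps^{p+1}$. Hence $\delta_r^r\le(2r^{3/2})^r(\bA_{p+1}+\eps)^{p+1}$.
\end{proof}

\section{The Rate of Outer Metropolis--Hastings}\label{app:MH}

We combine Lemma~\ref{lem:moments} with the coupling and overlap bounds of~\cite[Appendix~D]{ZWCL}; see also~\cite{DJKW}.

\begin{lemma}[Coupling bound~\cite{ZWCL}]\label{lem:coupling}
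Let $W>0$ have mean one and a finite second moment under $q$. Put $s=\E(1-W)_+$ and $c=1-s$. Then $c\ge1/(1+\E W^2)$. Independence MH with target $Wq$, proposal $q$ and initial law $q$ has TV error after $m$ updates at most
\[
\E\Bigl[\mathbf 1_{\{W>1\}}(W-1)\Bigl(1-\frac cW\Bigr)^m\Bigr].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:MH}]
Take $\kappa=C_0/c_0$ and $r=2p+2$, and let $W$ be the unstopped normalized weight. On $\{W>1\}$ we have $W-1\le W\lambda(W)$ and $1-c/W\le\lambda(W)+s$. Use the latter bound for $p$ of the $m$ factors, and $(1-c/W)^{m-p}\le e^pe^{-cm/W}$ for the rest. Since $s\le\E\lambda(W)$, Lemma~\ref{lem:coupling} and Cauchy--Schwarz give
\begin{equation}\label{eq:MHsplit}
\|\nu_m^{\rm MH}-\Pi_n\|_{\TV}\le e^p\bigl(2\|\lambda(W)\|_r\bigr)^{p+1}\bigl(\E[W^2e^{-2cm/W}]\bigr)^{1/2}.
\end{equation}

Take $\zeta$ and $y$ from Lemma~\ref{lem:conc}, and suppose first that $y\le1/4$. The inequality $|R-\zeta|\le(R+\zeta)\lambda(R/\zeta)$ gives $|1-\zeta/Z|\le(\|W\|_2+\frac43)y$. By~\eqref{eq:recenter}, $\|\lambda(W)\|_r\le(\|W\|_2+3)y$. This also holds when $y>1/4$, since the right side then exceeds one. Lemma~\ref{lem:moments} bounds $\|W\|_2$, so
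\[
\|\lambda(W)\|_r\le C(p,\kappa,\gamma T)\min\{1,\bA_r+\eps\}.
\]

For the last factor of~\eqref{eq:MHsplit}, split at $W=\sqrt m$. For every $u\ge1$, Lemma~\ref{lem:moments} gives
\[
\E[W^2e^{-2cm/W}]\le me^{-2c\sqrt m}+m^{-(u-1)/2}\kappa^{1+u}e^{u^2\gamma T},
\qquad c\ge\frac1{1+\kappa^2e^{\gamma T}} .
\]
Put $g=1+\gamma T$. For $m\ge e^{4g}$, choose $u=(\log m)/(4g)$. The logarithm of the second term is then at most $-(\log^2m)/(16g)+O(\log m)$. For smaller $m$, use $u=1$. In all cases the expectation is at most $C(\kappa,\gamma T)\exp(-(\log^2m)/(32g))$. Substitute both estimates into~\eqref{eq:MHsplit}.
\end{proof}

\section{A Brownian Coverage Obstruction}\label{app:obstruction}

This appendix proves Theorem~\ref{thm:obstruction}. We follow a falling curve along which the guidance always points upward. A tube around the $j$th such curve has target mass $e^{-O(j^2)}$, and the proposal undersamples it by a factor exponential in $j$.

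Write $t_k=kh$ and $\alpha(t)=(2t-1)_+$. We have $\frac12\le H\le\frac32$ and $|\partial_xH|,|\partial_x^2H|\le a$. Also $G_k(x)=1+a\alpha(t_{k+1})e^{-ht_{k+1}^2/2}\sin(t_{k+1}x)$. Thus $|G_k-H_k|\le ah(\frac52+|x|)$, which gives the local Bellman bound stated after the theorem. By symmetry $Z=1$, so $\Pi_n\ge\frac12\bP_n$.

\subsection{The proposal density}

Let $Q_n$ be the path law of a Stein proposal. Fix a step, and write $H=H_{k+1}$, $X_k=x$ and $v=y-x$. By exchangeability of the pool, its transition density relative to $\mathcal N(x,h)$ is $H(y)\E[1/S_k\mid Y_1=y]$.

Since $\sum_i\xi_i=0$, Taylor's theorem gives $S_k\ge H(x)-\frac{ah}{2K}\sum_i\xi_i^2$. As $S_k\ge\frac12$, it follows that $H(x)/S_k\le1+\frac{ah}K\sum_i\xi_i^2$. The $\xi_i$ are jointly Gaussian with unit variances, so $\E[h\xi_i^2\mid Y_1=y]\le h+v^2$. Therefore
\[
\E\Bigl[\frac{H(x)}{S_k}\Bigm|Y_1=y\Bigr]\le1+a(h+v^2),\qquad
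\frac{H(y)}{H(x)}\le1+\frac{H'(x)}{H(x)}v+av^2 .
\]
Put $\ell_k=H_{k+1}'(X_k)/H_{k+1}(X_k)\in[-1,1]$ and $\Delta X_k=X_{k+1}-X_k$. Taking logarithms and summing over the steps gives, for every $K\ge2$,
\begin{equation}\label{eq:density}
\log\frac{dQ_n}{d\bP_n}\le\sum_k\ell_k\Delta X_k+\sum_k(\Delta X_k)^2+\frac12 .
\end{equation}

\subsection{An undersampled tube}

Fix an integer $j\ge1$ and assume $n\ge(8\pi j)^2$. Define
\[
\chi(t)=8\pi jt\quad(t\le\tfrac12),\qquad \chi(t)=2\pi j/t\quad(t\ge\tfrac12).
\]
This curve is continuous, with $|\chi'|\le8\pi j$, and $\chi'\le-2\pi j$ on $(\frac12,1]$. Put $\chi_k=\chi(t_k)$ and $\beta_k=X_k-\chi_k$. Let $p_0>0$ be the probability that standard Brownian motion stays in $[-\frac12,\frac12]$ up to time one, and put $L=4/p_0$. Consider the path event
\[
E=\Bigl\{\max_k|\beta_k|\le\tfrac12,\quad \sum_k\ell_k\Delta\beta_k\le L,\quad\sum_k(\Delta\beta_k)^2\le L\Bigr\}.
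\]
Let $\bP'$ be the law under which $\beta$ is Brownian motion on the grid. Under $\bP'$, the first sum is a martingale sum with variance at most one, and the second has mean one. Hence $\bP'(E)\ge p_0-L^{-2}-L^{-1}\ge p_0/2$. The second moment of $d\bP'/d\bP_n$ under $\bP_n$ is $\exp(\sum_k(\Delta\chi_k)^2/h)\le e^{(8\pi j)^2}$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:tube}
\bP_n(E)\ge\tfrac14p_0^2\,e^{-(8\pi j)^2}.
\end{equation}

Next we bound $\sum_k\ell_k\Delta\chi_k$ on $E$. If $t_{k+1}\le\frac12$, then $\ell_k=0$. At most one step has $t_k<\frac12<t_{k+1}$, and it contributes at most $8\pi jh\le1$. If $t_k\ge\frac12$, then
\[
|t_{k+1}X_k-2\pi j|\le4\pi jh+\tfrac12\le1 .
\]
For these steps $\cos(t_{k+1}X_k)\ge\frac12$, so $\ell_k\ge0$, while $\Delta\chi_k\le-2\pi jh$. At least $n/4$ of them have $t_{k+1}\ge\frac34$, and there $\ell_k\ge a\cdot\frac12\cdot\frac34\cdot\frac12\cdot\frac23=\frac a8$. Thus $\sum_k\ell_k\Delta\chi_k\le1-\pi aj/16\le1-aj/6$.

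On $E$ we also have $\sum_k(\Delta X_k)^2\le2(8\pi j)^2h+2L\le2+2L$. Inserting these bounds into~\eqref{eq:density} yields
\begin{equation}\label{eq:under}
Q_n(E)\le e^{3L+4-aj/6}\,\bP_n(E).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Choose $j=\lceil(6/a)(3L+4+\log(4N))\rceil$. There is $C=C(a)$ with $(8\pi j)^2\le C\log^2N$ for all $N\ge2$, so the preceding estimates apply when $n\ge C\log^2N$. The output lies in $E$ only if some proposal does. By~\eqref{eq:under}, $\nu(E)\le NQ_n(E)\le\frac14\bP_n(E)$. Since $\Pi_n(E)\ge\frac12\bP_n(E)$, \eqref{eq:tube} gives
\[
\|\nu-\Pi_n\|_{\TV}\ge\tfrac1{16}p_0^2\,e^{-(8\pi j)^2}.
\]
Enlarging $C$ absorbs the constant factor.
\end{proof}

\section{Lower Bounds for the Geometric Ratio}\label{app:lower}

Both parts of Theorem~\ref{thm:lower} use a sampler whose last step adds no noise. Take $X_0=0$ and $b_k=0$, with $\sigma_k=1$ for $k\le n-2$ and $\sigma_{n-1}=0$. Let $H_k\equiv1$ for $k<n$. All candidates in any pool then have the same value, so $D_k\equiv1$. With or without stopping, a proposal has path law $\bP_n$, and
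\[
X_n\sim\mathcal N(0,1-h),\qquad R=\phi(X_n),\qquad B=\log\phi(X_n).
\]
The rewards below lie in $[\frac12,2]$ and have second derivatives bounded by a universal constant.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
For $|\theta|\le\frac12$, let $F_\theta$ be the distribution function of the density $(1+\theta u)/2$ on $[-1,1]$. With $\Phi$ the standard normal distribution function, set
\[
\psi_\theta(x)=F_\theta^{-1}\bigl(\Phi(x/\sqrt{1-h})\bigr),\qquad\phi=1+a\psi_\theta .
\]
Since $F_\theta'\ge\frac14$, $|F_\theta''|\le\frac14$ and $1-h\ge\frac12$, the derivative $\psi_\theta''$ is bounded by a universal constant. Moreover $|B|\le2a$.

The endpoint observable $U=\psi_\theta(X_n)=(R-1)/a$ has proposal density $(1+\theta u)/2$. Under a fixed weight-based rule, its output mean is the integral of a fixed bounded function against $\prod_{i=1}^N(1+\theta u_i)/2$. This is a polynomial $P(\theta)$ of degree at most $N$. The target mean is
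\[
g(\theta)=\frac{\E[U(1+aU)]}{\E[1+aU]}=\frac{\theta+a}{3+a\theta},
\]
and
\[
|g^{(N+1)}(\theta)|=\frac{(3-a^2)a^N(N+1)!}{(3+a\theta)^{N+2}}\ge\frac{2a^N(N+1)!}{4^{N+2}} .
\]
Take the finite difference of order $N+1$ with step $1/(N+1)$ across $[-\frac12,\frac12]$. It annihilates $P$. On $g$ it equals $g^{(N+1)}(\theta')(N+1)^{-(N+1)}$ for some $\theta'$ in the interval. On $g-P$ its absolute value is at most $2^{N+1}\max|g-P|$. Using $(N+1)!\ge((N+1)/e)^{N+1}$, we obtain
\[
\max_{|\theta|\le1/2}|g(\theta)-P(\theta)|\ge\frac{2a^N}{32e\,(8e)^N}\ge2\Bigl(\frac a{220}\Bigr)^N\qquad(N\ge2).
\]
Since $|U|\le1$, the endpoint TV error is at least half of $|g(\theta)-P(\theta)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Put $\phi(x)=1+\psi(x-s)$. Then $Z\le\frac32$. Since $\Pi_n^H=\bP_n$ and $0\le B\le\mathbf 1_{\{X_n>s\}}$, we have $\cA_r\le e^{-s^2/(2r)}$.

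On $E=\{X_n\ge s+1\}$ the weight takes its maximal value $2$. A proposal in $E$ is therefore always accepted, and a state in $E$ rejects with probability $1-Z/2$. Hence
\[
\nu_0^{\rm MH}(E)=\bP_n(E),\qquad \nu_{m+1}^{\rm MH}(E)=\bP_n(E)+(1-Z/2)\,\nu_m^{\rm MH}(E).
\]
The fixed point of this recursion is $\Pi_n(E)=2\bP_n(E)/Z$. After $N-1$ updates,
\[
\Pi_n(E)-\nu_{N-1}^{\rm MH}(E)=(1-Z/2)^N\,\Pi_n(E)\ge4^{-N}\,\Phi\bigl(-\sqrt2\,(s+1)\bigr).\qedhere
\]
\end{proof}

\end{document}
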